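\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{notation}{Notation}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{\mathbf{n}}

\title{The critical horizon in linear-quadratic control with self-exciting processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the critical horizon for finiteness of the cost in linear-quadratic control with constant coefficients and self-exciting jumps. The driver is either a Hawkes process, with a continuous and strictly positive kernel and a Lipschitz rate function of linear growth, or an SDE-driven self-exciting process. Its marks lie in a compact subset of $(0,\infty)$, with quantile functions that converge uniformly at high intensity. When the marks acting on the state are independent of the driver, the critical horizon is the explosion time of $\E[\rho^{N_t}]$. Here $N$ counts the jumps, and $\rho$ is a number obtained from the system by linear matrix inequalities. Before this time, one feedback, which depends on neither the law of the driver nor the horizon, has finite cost. After it, every square-integrable control gives the state an infinite second moment, unless the initial state lies in a fixed proper subspace. When the intensity has linear drift and the same i.i.d.\ marks drive the intensity and the state, we give an explicit lower bound on the critical horizon, which is exact in dimension one.
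\end{abstract}

\section{Introduction}

This paper concerns the linear-quadratic (LQ) problem for a stochastic differential equation whose jumps arrive according to a self-exciting process. We address a question that precedes any maximum principle or Riccati equation: For which horizons is there a control of finite cost?

Self-exciting processes go back to Hawkes \cite{Hawkes}. We treat Hawkes processes, which may be nonlinear and non-Markovian, together with the SDE-driven processes of Eyjolfsson and Tj\o stheim \cite{ET}. Under our assumptions, the number of events $N_T$ has geometric tails. A state that is multiplied at each event can therefore lose its moments in finite time, as Li, Wang and Xi \cite[Example 3.2]{LWX} show for an uncontrolled equation. A controller can respond to a burst of events with ever larger gains, and the problem is to find out how much this achieves.

Eyjolfsson and Dahl \cite{ED} derive maximum principles for SDE-driven self-exciting noise in an $L^2$ framework, and their paper is our starting point. For dynamic programming with an exponential kernel, see Bensoussan and Chevalier-Roignant \cite{BC}. Khabou and Talbi \cite{KT} allow general kernels, but require a bounded rate function or jump coefficients that do not depend on the state. Li, Wang and Xi \cite{LWX} and Li and Wang \cite{LW} allow multiplicative jumps, but take the costs to be bounded. With Poisson jumps, the LQ cost is finite on every horizon, see e.g.\ Zhang, Dong and Meng \cite{ZDM}. Thresholds beyond which no controller can bound the second moment are known for i.i.d.\ noise on an infinite horizon, see Athans, Ku and Gershwin \cite{AKG} and Ranade and Sahai \cite{RS}. We are not aware of an earlier sharp criterion for finite cost with a self-exciting driver.

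Our main result, Theorem \ref{thm:main}, gives such a criterion in any dimension, with no controllability or nondegeneracy condition. It applies to constant coefficients, to the drivers in Assumption \ref{ass:driver}, and to state marks that are independent of the driver. The system enters through a single number $\rho\ge1$, and the critical horizon is
\[
T^*=\sup\{t:\E[\rho^{N_t}]<\infty\}.
\]
For $T<T^*$ there is a unique optimal control of finite cost. Moreover, finite cost is achieved by one feedback that uses no knowledge of the driver or of $T$. For $T>T^*$ and initial states outside a proper subspace, $\E|X_T|^2$ is infinite under every admissible control. In particular, the square integrability asserted in \cite[Theorem 1]{ED} can fail for all controls at once. We do not decide the case $T=T^*$.

The proofs borrow three known ideas: semidefinite duality for mean-square stabilization (see Ait Rami and Zhou \cite{AZ}), hysteresis switching (Morse, Mayne and Goodwin \cite{MMG}), and mixture predictors with pathwise regret bounds (see Merhav and Feder \cite{MF}). We combine them to transfer the high-rate limit of the Poisson problem to self-exciting drivers, in both directions, at a loss that is subexponential in the number of events.

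Section \ref{sec:framework} describes the drivers and their likelihoods. Section \ref{sec:problem} sets up the control problem, defines $\rho$ and states the main theorem. In Section \ref{sec:suff} we construct the feedback, and in Section \ref{sec:nec} we prove the matching lower bound. Section \ref{sec:marks} treats marks that drive both the state and the intensity, as in \cite{ED}. Section \ref{sec:app} applies the results to linear Hawkes processes.

\section{The framework: Self-exciting processes and their likelihoods}
\label{sec:framework}

Let $0=T_0<T_1<T_2<\cdots$, where $T_1,T_2,\dots$ are the event times. Let $N$ be their counting process and put $U_t=\sum_{i\le N_t}Y_i$. The process $N$ has intensity $\lambda_{t-}$, and the mark $Y_i$ has law $\nu(\lambda_{T_i-},\cdot)$. We realize the marks as $Y_i=y(\lambda_{T_i-},\xi_i)$, where $y(\lambda,\cdot)$ is the quantile function of $\nu(\lambda,\cdot)$ and $\xi=(\xi_i)$ is an i.i.d.\ uniform sequence drawn at time zero.

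\begin{assumption}
\label{ass:driver}
The laws $\nu(\lambda,\cdot)$ are supported in a fixed interval $[y_0,y_1]\subset(0,\infty)$, and $y(\lambda,\cdot)$ converges uniformly to some $y(\infty,\cdot)$ as $\lambda\to\infty$. Furthermore, one of the following holds:
\begin{itemize}
\item[(a)] (Hawkes process) $\lambda_t=\phi\big(\sum_{i\le N_t}Y_ih(t-T_i)\big)$, where $h:[0,\infty)\to(0,\infty)$ is continuous, $\phi$ is Lipschitz and $\inf_{z\ge0}\phi(z)/(1+z)>0$.
\item[(b)] (SDE-driven process) $d\lambda_t=\mu(\lambda_t)dt+\beta dU_t$, where $\lambda_0,\beta>0$, $\mu$ is Lipschitz and $\mu(\lambda_0)\ge0$.
\end{itemize}
\end{assumption}

No subcriticality is required. We fix a horizon $T>0$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $\xi$. In both cases,
\begin{equation}
\label{eq:linear}
c(1+N_t)\le\lambda_t\le C(1+N_t),\qquad t\le T.
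\end{equation}
In case (b), this holds because $\lambda_t\ge\lambda_0$ and $|\mu(\lambda)|\le C\lambda$ on $[\lambda_0,\infty)$. By thinning, $N$ lies between two Yule processes, that is, processes with intensity $\chi(1+N_{t-})$ for a constant $\chi$. For such a process, $N_t=n$ with probability $e^{-\chi t}(1-e^{-\chi t})^n$. In particular, $N$ does not explode.

\begin{lemma}(The radius of convergence)
\label{lem:radius}
The function $R(T)=\sup\{r>0:\E[r^{N_T}]<\infty\}$ takes values in $(1,\infty)$ and is strictly decreasing.
\end{lemma}

\begin{proof}
The first claim follows from the comparison with Yule processes. Let $t<T$. By \eqref{eq:linear}, given the past at time $t$, the increment $N_T-N_t$ dominates a Poisson variable with mean $c(T-t)N_t$. Hence $re^{c(T-t)(r-1)}\le R(t)$ whenever $1<r<R(T)$. Now let $r\uparrow R(T)$.
\end{proof}

\begin{notation}
A configuration is a set $\omega=\{t_1<\dots<t_n\}\subset(0,T]$, and $|\omega|=n$. For a nonnegative process $f$ we put
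\[
L_t(f)=\prod_{i\le N_t}f_{T_i-}\;\exp\Big(-\int_0^tf_u\,du\Big).
\]
Given $\xi$, the configuration of events has Lebesgue density $p=L_T(\lambda)$ on each simplex $\{t_1<\dots<t_n\}$, see Br\'emaud \cite{Bremaud}. We write $p(\omega)=|\omega|!\,e^{\Phi(\omega)}$.

For $M\in\mathbb N$, we divide $(0,T]$ into $M$ cells of length $\eta=T/M$, and let $\bn(\omega)=(n_1,\dots,n_M)$ list the numbers of points in the cells. The set $A_{\bn}$ of configurations with given counts $\bn$ has volume $|A_{\bn}|=\prod_i\eta^{n_i}/n_i!$.
\end{notation}

The next lemma says that the likelihood depends only weakly on the fine positions of the events.

\begin{lemma}(Coarse continuity of the likelihood)
\label{lem:lik}
We have $|\Phi(\omega)|\le C(1+|\omega|)$. For each $\eps>0$ there are $C_\eps$ and $M_\eps$ such that, for $M\ge M_\eps$ and all $\xi,\omega,\omega'$,
\begin{equation}
\label{eq:coarse}
|\Phi(\omega)-\Phi(\omega')|\le\eps|\omega|+C_\eps\big(1+|\bn(\omega)-\bn(\omega')|_1\big).
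\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{equation}
\label{eq:Phi}
\Phi(\omega)=\sum_{i\le|\omega|}\log\frac{\lambda_{t_i-}}{i}-\int_0^T\lambda_t\,dt.
\end{equation}
By \eqref{eq:linear} the summands are bounded, and the first claim follows.

Let primes refer to $\omega'$, and put $\Delta=|N_T-N'_T|+\int_0^T|N_t-N'_t|dt$. Consider any sequence of triples $(\xi,\omega,\omega')$ with $n=|\omega|\to\infty$ and $\Delta=o(n)$. We show that $\Phi(\omega)-\Phi(\omega')=o(n)$.

Since $\lambda_{t_i-}\ge ci$, we have $U_t=\sum_{i\le N_t}y(\infty,\xi_i)+o(n)$ uniformly in $t$, and likewise for $U'$. Hence $\int_0^T|U_t-U'_t|dt=o(n)$, and $U_{t_i-}-U'_{t'_i-}=o(n)$ uniformly in $i\le n\wedge|\omega'|$.

Write $\lambda_t=\phi(\beta U_t+G_t)$. In case (b), $\phi$ is the identity and $G_t=\lambda_0+\int_0^t\mu(\lambda_u)du$. In case (a), $\beta=h(0)$ and $G_t=\sum_{i\le N_t}Y_i(h(t-t_i)-h(0))$. For any sequence $\delta_n\to0$,
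\[
\sup_{|t-t'|\le\delta_n}|G_t-G'_{t'}|=o(n).
\]
In case (b), this follows from Gronwall's inequality and \eqref{eq:linear}. In case (a), it follows from $G_t=\int_0^t\dot h(t-u)U_u\,du$ if $h$ is $C^1$, and by uniform approximation of $h$ in general. Thus the integrals in \eqref{eq:Phi} differ by $o(n)$.

Next, $\sum_{i\le n\wedge|\omega'|}|t_i-t'_i|\le\Delta$. So all but $o(n)$ indices satisfy $|t_i-t'_i|\le(\Delta/n)^{1/2}$, and for these $\lambda_{t_i-}-\lambda'_{t'_i-}=o(n)$ uniformly. If also $i\ge\delta n$ for a fixed $\delta>0$, the corresponding summands in \eqref{eq:Phi} differ by $o(1)$. The remaining summands contribute at most $C\delta n+o(n)$. As $\delta$ is arbitrary, $\Phi(\omega)-\Phi(\omega')=o(n)$.

Consequently, there are $\delta>0$ and $n_0$ such that $|\Phi(\omega)-\Phi(\omega')|\le\eps|\omega|/2$ whenever $|\omega|\ge n_0$ and $\Delta\le\delta|\omega|$. In all other cases $|\omega|\le n_0+\Delta/\delta$, and the first claim bounds the difference by $C'_\eps(1+\Delta)$. Finally,
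\[
\Delta\le(1+T)|\bn(\omega)-\bn(\omega')|_1+\eta|\omega|,
\]
so \eqref{eq:coarse} holds once $C'_\eps\eta\le\eps/2$.
\end{proof}

\section{The self-exciting linear-quadratic control problem}
\label{sec:problem}

Consider the following state equation in $\R^d$, with a control $\pi$ in $\R^{d'}$:
\begin{equation}
\label{eq:state}
dX_t=b(X_t,\pi_t)dt+\sigma(X_t,\pi_t)dB_t+\gamma(X_{t-},\pi_t,Z_{N_t})dN_t,\qquad X_0=x.
\end{equation}
Here $B$ is a Brownian motion of any finite dimension, and the state marks $Z_i$ are i.i.d.\ with law $m$. We call $(b,\sigma,\gamma,m)$ the \emph{system}.

\begin{assumption}
\label{ass:system}
\begin{enumerate}
\item The maps $b$, $\sigma$ and $\gamma(\cdot,\cdot,z)$ are linear on $\R^d\times\R^{d'}$, and $\int\|\gamma(\cdot,\cdot,z)\|^2m(dz)<\infty$.
\item $B$, $(Z_i)$ and $(\xi,N)$ are independent.
\end{enumerate}
\end{assumption}

The filtration $(\F_t)$ is the augmented one generated by $\xi$, $B$, $N$ and the marks $Z_i$ with $T_i\le t$. Revealing $\xi$ to the controller only strengthens our negative results, and our feedback will not use it. A control is \emph{admissible} if it is predictable and $\E\int_0^T|\pi_t|^2dt<\infty$. Equation \eqref{eq:state} is then solved uniquely from one event to the next. We minimize
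\begin{equation}
\label{eq:cost}
J(\pi)=\E\Big[\int_0^T\big(|X_t|^2+|\pi_t|^2\big)dt+|X_T|^2\Big]\in[0,\infty].
\end{equation}

Let $\PP^\ell$ be the law on $\F_T$ under which $N$ is a Poisson process with constant rate $\ell$, independent of $\xi$, $B$ and $(Z_i)$. Then $d\PP/d\PP^1=e^Tp$. Since $p\ge N_T!\,e^{-C(1+N_T)}$, each density $d\PP^\ell/d\PP$ is bounded. By the usual estimates for Poisson-driven equations, every admissible control therefore satisfies
\begin{equation}
\label{eq:poisson}
\E^\ell\Big[\sup_{t\le T}|X_t|^2\Big]\le C_\ell\Big(|x|^2+\E^\ell\int_0^T|\pi_t|^2dt\Big)<\infty\qquad\text{for all }\ell>0.
\end{equation}

\begin{notation}
For a symmetric $d\times d$ matrix $P$, we write $P(x)=x^\top Px$ and define the quadratic forms
\begin{align*}
\D P(x,v)&=2x^\top Pb(x,v)+\operatorname{tr}\big(\sigma(x,v)^\top P\sigma(x,v)\big),\\
\J P(x,v)&=\int P\big(x+\gamma(x,v,z)\big)\,m(dz).
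\end{align*}
\end{notation}

\begin{defin}(The growth factor)
\label{def:rho}
Let $\CC(\ell,s)$ be the cone of matrices $P\succeq0$ that satisfy the linear matrix inequality
\[
\D P(x,v)+\ell\,\J P(x,v)\ge sP(x)\qquad\text{for all }(x,v).
\]
Put $s(\ell)=\sup\big(\{\ell\}\cup\{s:\CC(\ell,s)\ne\{0\}\}\big)$. The growth factor of the system is
\[
\rho=\lim_{\ell\to\infty}\frac{s(\ell)}{\ell}\in[1,\infty).
\]
\end{defin}

The limit exists by Lemma \ref{lem:matrices} below. One may think of $\rho$ as the best achievable growth of the second moment per event, truncated below at one, when events are very frequent. The term $\D P$ cannot be dropped in the limit, since the gains may grow with $\ell$. See Examples \ref{ex:gain} and \ref{ex:triple}.

\begin{theorem}(The critical horizon)
\label{thm:main}
Let Assumptions \ref{ass:driver} and \ref{ass:system} hold, and put $T^*=\sup\{t:\E[\rho^{N_t}]<\infty\}\in(0,\infty]$.
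\begin{itemize}
\item[(i)] If $T<T^*$, then for every $x$ the problem has a finite value and a unique optimal control.
\item[(ii)] If $T>T^*$, then $\E|X_T|^2=\infty$ for every admissible control and every $x\notin\K$. Here $\K$ is a proper subspace of $\R^d$ that depends only on the system.
\end{itemize}
\end{theorem}

We deduce this at the end of Section \ref{sec:nec} from two bounds on the cost, Theorems \ref{thm:upper} and \ref{thm:lower}.

\section{A sufficient condition for finite cost}
\label{sec:suff}

We first state the upper bound. The lemmas it requires are in Section \ref{sec:lemmas}, and the proof is in Section \ref{sec:proof}.

\begin{theorem}(The universal feedback)
\label{thm:upper}
For every system there is a feedback $\hat\pi_t=\hat K_tX_{t-}$, whose gain $\hat K_t$ is a function of $t$ and the earlier event times only, with the following property. Under Assumptions \ref{ass:driver} and \ref{ass:system}, for every driver, every $T$ and every $r>\rho$, there is a constant $C$ such that
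\[
J(\hat\pi)\le C|x|^2\,\E[r^{N_T}]\qquad\text{for all }x.
\]
\end{theorem}

\subsection{Some lemmas}
\label{sec:lemmas}

We use three facts from real algebraic geometry, see \cite{BCR,vdD}. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $\ell$ is either zero for all large $\ell$, or asymptotic to a nonzero multiple of a rational power of $\ell$.

The second parts of the next two lemmas will be needed in Section \ref{sec:nec}.

\begin{lemma}(Lyapunov matrices with polynomial bounds)
\label{lem:matrices}
The limit $\rho$ exists and is finite. Furthermore:
\begin{itemize}
\item[(i)] There are $\ell_*\ge1$, $a>0$, $\kappa\in(0,1)$ and Borel families $P_\ell$, $K_\ell$ such that, for $\ell\ge\ell_*$, we have $\ell^{-a}I\preceq P_\ell\preceq I$, $\|K_\ell\|\le\ell^a$ and
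\[
(\D P_\ell+\ell\J P_\ell)(x,K_\ell x)\le(\rho\ell+\ell^{1-\kappa})P_\ell(x)\qquad\text{for all }x.
\]
\item[(ii)] If $\rho>1$, there is an orthogonal projection $\Pi\ne0$ with the following property. For each $r\in(1,\rho)$ there are $\ell_*\ge1$, $a>0$ and a Borel family $S_\ell\in\CC(\ell,r\ell)$ with $\ell^{-a}\Pi\preceq S_\ell\preceq\Pi$ for $\ell\ge\ell_*$.
\end{itemize}
\end{lemma}

\begin{proof}
Testing a nonzero $P\in\CC(\ell,s)$ with $v=0$ and a top eigenvector $x$ gives $s\le C(1+\ell)$. So $s(\ell)/\ell$ is bounded and semialgebraic on $[1,\infty)$. It therefore converges, and for some $\kappa\in(0,1)$ we have $s(\ell)+1\le\rho\ell+\ell^{1-\kappa}$ for all large $\ell$.

(i) Fix $\ell$, and put $s=s(\ell)+1$ and $\LL P=\D P+\ell\J P-sP$. The compact convex set $\{\LL P:P\succeq0,\ \operatorname{tr}P=1\}$ contains no nonnegative form. By separation, there is $\Sigma\succeq0$ with $\langle\Sigma,\LL P\rangle<0$ on this set. After a small perturbation, $\Sigma\succ0$.

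Write a centered Gaussian vector with covariance $\Sigma$ as $(\zeta,K\zeta+\zeta')$, with $\zeta'$ independent of $\zeta$, and put $\LL_KP(x)=\LL P(x,Kx)$. Since $\LL P(0,\zeta')\ge0$ for $P\succeq0$, compactness gives a constant $c_\ell>0$ with
\[
\E[\LL_KP(\zeta)]\le\langle\Sigma,\LL P\rangle\le-c_\ell\,\E[P(\zeta)]\qquad\text{for all }P\succeq0.
\]
The semigroup $e^{t\LL_K}$ preserves positive semidefiniteness, because $(e^{t\LL_K}P)(x)=e^{(\ell-s)t}\E^\ell[P(X_t)]$ under the feedback $K$. Hence $\E[(e^{t\LL_K}I)(\zeta)]$ decays exponentially. So does $e^{t\LL_K}I$, as $\zeta$ is nondegenerate. The matrix $P=\int_0^\infty e^{t\LL_K}I\,dt$ is positive definite and satisfies $\LL_KP=-I$.

Thus, for each $\ell$, the set of pairs $(P,K)$ with $0\prec P\preceq I$ and $\LL_KP\preceq0$ is nonempty. Take a semialgebraic selection $(P_\ell,K_\ell)$. Then $\|P_\ell^{-1}\|$ and $\|K_\ell\|$ grow at most polynomially.

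(ii) Let $\K(\ell,r)$ be the intersection of the kernels of the matrices in $\CC(\ell,r\ell)$. Since the cone is convex, this is the kernel of any element of maximal rank. For fixed $r\in(1,\rho)$, its dimension is semialgebraic in $\ell$, and so equals a constant $k(r)<d$ for large $\ell$. The function $k$ is nondecreasing, so it is constant on some interval $(r_0,\rho)$.

Let $r_0<r<r'<\rho$ and $\ell\le\ell'\le\ell r'/r$. Since $\J P\ge0$ for $P\succeq0$, we have $\CC(\ell,r'\ell)\subset\CC(\ell',r\ell')$. Hence
\[
\K(\ell',r)\subset\K(\ell,r').
\]
For large $\ell$ the dimensions agree, so these spaces are equal. Therefore $\K(\cdot,r)$ is constant on every interval $[\ell,\ell r'/r]$ with $\ell$ large, and so it eventually equals a fixed subspace $\K$. Taking $\ell'=\ell$ shows that $\K$ does not depend on $r\in(r_0,\rho)$.

Let $\Pi$ be the projection onto $\K^\perp$. Select $S_\ell\in\CC(\ell,r\ell)$ semialgebraically, with kernel $\K$ and trace one. Its least positive eigenvalue is bounded below by a power of $\ell$. For $r\le r_0$, use the matrices belonging to a larger $r$.
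\end{proof}

A \emph{schedule} is an adapted c\`adl\`ag step process $(\ell_t)$ with values in $[\ell_*,\infty)$ and finitely many jumps on $[0,T]$. Its \emph{switching loss} is
\[
\Gamma_t=\prod_{u\le t:\ \ell_u\ne\ell_{u-}}(\ell_u\vee\ell_{u-})^a .
\]
The constants $\ell_*$ and $a$ are taken from the relevant part of Lemma \ref{lem:matrices}.

\begin{lemma}(Super- and submartingales along a schedule)
\label{lem:switch}
\begin{itemize}
\item[(i)] Under the feedback $\pi_t=K_{\ell_{t-}}X_{t-}$, the following process is a $\PP^1$-supermartingale:
\[
e^t\rho^{-N_t}L_t(\rho\ell)\exp\Big(-\int_0^t\ell_u^{1-\kappa}du\Big)\,\Gamma_t^{-1}P_{\ell_t}(X_t).
\]
\item[(ii)] Let $1<r<\rho$, and suppose that the schedule and its number of jumps are bounded. For every control satisfying \eqref{eq:poisson}, the following process is a $\PP^1$-submartingale:
\[
e^tr^{-N_t}L_t(r\ell)\,\Gamma_t\,S_{\ell_t}(X_t).
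\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $w_t=\prod_{i\le N_t}\ell_{T_i-}\exp(t-\int_0^ts_u\,du)$, where $s=\rho\ell+\ell^{1-\kappa}$ in (i) and $s=r\ell$ in (ii). For a fixed matrix $P$, It\^o's formula shows that under $\PP^1$ the process $w_tP(X_t)$ is a local martingale plus the drift
\[
w_t\big(\D P+\ell_t\J P-s_tP\big)(X_t,\pi_t)\,dt.
\]
With the current matrix, this drift is nonpositive in (i) and nonnegative in (ii).

At a switch from $\ell$ to $\ell'$, we have $P_{\ell'}\preceq\ell^aP_\ell$ and $S_{\ell'}\succeq(\ell')^{-a}S_\ell$. So, with the factor $\Gamma_t^{\mp1}$, a switch decreases the process in (i) and increases it in (ii). If a switch coincides with an event, we account for the event first, using the old matrix.

The process in (i) is thus a nonnegative local supermartingale. The process in (ii) is a local martingale plus a nondecreasing process. It is bounded by $C\bar\ell^{N_T}\sup_t|X_t|^2$, where $\bar\ell$ bounds the schedule. This variable is $\PP^1$-integrable by \eqref{eq:poisson} with $\ell=\bar\ell$.
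\end{proof}

We construct schedules by hysteresis. Let $f\ge\ell_*$ and $\delta>0$ be adapted and c\`adl\`ag, with $\log f$ of finite variation and $\delta$ nonincreasing. Start from $\ell_0=f_0$, and reset $\ell_t=f_t$ whenever $|\log(f_t/\ell_{t-})|\ge\delta_t$. We say that $\ell$ \emph{tracks $f$ with tolerance $\delta$}. By construction,
\begin{equation}
\label{eq:track}
|\log(\ell_t/f_t)|\le\delta_t,\qquad\#\{u\le t:\ell_u\ne\ell_{u-}\}\le\frac{\operatorname{Var}_{[0,t]}(\log f)}{\delta_t},
\end{equation}
where $\operatorname{Var}$ denotes total variation.

The feedback will track an estimate of the current event rate that is restarted at the times $T_{j^2}$:
\begin{equation}
\label{eq:estimate}
\hat\lambda_t=\frac{N_t-j^2+1}{t-T_{j^2}+c_j},\qquad\text{where }j=\lfloor\sqrt{N_t}\rfloor\text{ and }c_j=(j+1)^{-3}.
\end{equation}
Put $q=L_T(\hat\lambda)$. The next lemma shows that $q$ nearly dominates the conditional law of the events given their number, whatever the driver.

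\begin{lemma}(A pathwise regret bound)
\label{lem:regret}
For each $\eps>0$ there is $C$ such that, for all $\xi$, all $n$ and all $\omega$ with $|\omega|=n$,
\[
p(\omega)\le Ce^{2\eps n}\,\PP(N_T=n\mid\xi)\,q(\omega).
\]
\end{lemma}

\begin{proof}
Fix $M\ge M_\eps$ and let $\bn=\bn(\omega)$. Integrating the bound \eqref{eq:coarse} over $\omega'\in A_{\bn}$ gives
\[
p(\omega)\le Ce^{\eps n}\,\PP(N_T=n\mid\xi)\,|A_{\bn}|^{-1}.
\]
Let $f$ equal $n_i/\eta$ on cell $i$. Since $k!\le e(k+1)(k/e)^k$, we have $|A_{\bn}|^{-1}\le(e(n+1))^ML_T(f)$. It remains to show that $L_T(f)\le e^{o(n)}q$, uniformly in $\omega$.

For $0\le j\le\sqrt n$, consider the block $I_j=(T_{j^2},T_{(j+1)^2}\wedge T]$. It contains $k_j\le2j+1$ events. Integrating \eqref{eq:estimate} between events gives
\[
q=\prod_jq_j,\qquad q_j=\frac{c_j\,k_j!}{(|I_j|+c_j)^{k_j+1}}.
\]
Call a block good if $j\ge n^{1/4}$ and $I_j$ lies in a single cell. On a good block $f$ is constant. By the inequality $z^ke^{-z}\le k!$, its contribution to $L_T(f)$ is
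\[
f^{k_j}e^{-f|I_j|}\le e^{fc_j}\frac{k_j!}{(|I_j|+c_j)^{k_j}}\le e^{nc_j/\eta}\,\frac{T+1}{c_j}\,q_j.
\]
Any other block contributes at most
\[
\Big(\frac n\eta\Big)^{k_j}\le\Big(\frac{n(T+1)}\eta\Big)^{k_j}\frac{T+1}{c_j}\,q_j.
\]
These other blocks contain at most $(n^{1/4}+1)^2+M(2\sqrt n+1)$ events in total. Also, $\sum_{j\ge n^{1/4}}c_j\le n^{-1/2}$. Multiplying over the blocks gives $L_T(f)\le\exp(O(\sqrt n\log n))\,q$.
\end{proof}

\subsection{Proof of the upper bound}
\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\ell$ track $\hat\lambda/\rho+\ell_*$ with tolerance $\delta_t=(\lfloor\sqrt{N_t}\rfloor+1)^{-1/2}$, and define
\[
\hat\pi_t=K_{\ell_{t-}}X_{t-}.
\]
This definition involves neither the law of the driver, nor $T$, nor $r$.

Write $n=N_T$. All estimates below are uniform over configurations with $n$ points. On block $j$, the numerator and the denominator in \eqref{eq:estimate} are monotone, and $(T+1)^{-1}\le\hat\lambda\le2(j+1)^4$. So the block, together with the restart at its end, contributes at most $C\log(j+2)$ to the variation of $\log\hat\lambda$. Adding $\ell_*$ does not increase the variation of the logarithm. By \eqref{eq:track},
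\[
\sup_{t\le T}\ell_t=O(n^2),\qquad\log\Gamma_T=O(n^{3/4}\log^2n).
\]
Furthermore, $\int_{I_j}\hat\lambda_t\,dt\le(2j+1)\log(1+T/c_j)$. Summing over $j$, and using H\"older's inequality for the last estimate, we find
\begin{gather*}
\sum_{i\le n}\delta_{T_i-}=O(n^{3/4}),\qquad\int_0^T\delta_t\hat\lambda_t\,dt=O(n^{3/4}\log n),\\
\int_0^T\ell_t^{1-\kappa}dt=O\big((n\log n)^{1-\kappa}\big).
\end{gather*}
Since $e^{-\delta}\hat\lambda\le\rho\ell\le(1+2\delta)\hat\lambda+e\rho\ell_*$, it follows that $L_t(\rho\ell)\ge e^{-o(n)}L_t(\hat\lambda)$ for all $t\le T$.

Now multiply the supermartingale of Lemma \ref{lem:switch}(i), taken at time $t$, by $e^{T-t}L_T(\hat\lambda)/L_t(\hat\lambda)$. This factor has $\PP^1$-conditional expectation at most one given $\F_t$, because $e^tL_t(\hat\lambda)$ is a nonnegative local martingale. Put $Q_t=|X_t|^2+|K_{\ell_t}X_t|^2$, and note that $Q_t\le2\ell_t^{3a}P_{\ell_t}(X_t)$. We obtain a deterministic sequence $g(n)=o(n)$ with
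\[
\E^1\big[e^Tq\,\rho^{-N_T}e^{-g(N_T)}Q_t\,\big|\,\xi\big]\le|x|^2,\qquad t\le T.
\]
Choose $\eps>0$ with $\rho e^{3\eps}\le r$. By Lemma \ref{lem:regret},
\begin{align*}
\E[Q_t\mid\xi]=\E^1[e^Tp\,Q_t\mid\xi]&\le C|x|^2\sup_n\rho^ne^{2\eps n+g(n)}\PP(N_T=n\mid\xi)\\
&\le C|x|^2\,\E[r^{N_T}\mid\xi].
\end{align*}
Take expectations. Integration over $t$ bounds the running cost, and the case $t=T$ bounds the terminal cost.
\end{proof}

\section{A necessary condition for finite cost}
\label{sec:nec}

We now show that the factor $\rho$ cannot be improved, even by a controller who knows the driver and pays only for the terminal state.

\begin{theorem}(The lower bound)
\label{thm:lower}
Let Assumptions \ref{ass:driver} and \ref{ass:system} hold, let $1<r<\rho$, and let $\Pi$ be as in Lemma \ref{lem:matrices}. There is $c>0$ such that
\[
\E|\Pi X_T|^2\ge c\,|\Pi x|^2\,\E[r^{N_T}]
\]
for every $x$ with $\Pi x\neq0$ and every predictable control satisfying \eqref{eq:poisson}. In particular, this holds for every admissible control.
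\end{theorem}

\begin{proof}
Fix $\eps>0$. We show that, for some $n_0$ independent of $\xi$, $x$ and $\pi$,
\begin{equation}
\label{eq:goal}
\E[|\Pi X_T|^2\mid\xi]\ge e^{-2\eps n}r^n\,\PP(N_T=n\mid\xi)\,|\Pi x|^2,\qquad n\ge n_0.
\end{equation}
The idea is to choose a schedule that imitates the most likely burst of $n$ events. The controller could concentrate its errors on atypical paths, so we must compare the two likelihoods on every configuration.

\emph{Step 1: The schedule.} Fix $M\ge M_\eps$ with $2\eta\le1/(r\ell_*)$, and let $n$ be so large that $n^{-2}\le\eta$. Among the count vectors with sum $n$, let $\bn$ be the most likely one given $\xi$, with ties broken lexicographically. Then
\begin{equation}
\label{eq:likely}
\PP(A_{\bn}\mid\xi)\ge(n+1)^{-M}\,\PP(N_T=n\mid\xi).
\end{equation}
For $(i-1)\eta\le t<i\eta$, put $k_t=N_t-N_{(i-1)\eta}$ and
\[
f_t=\begin{cases}\dfrac{n_i-k_t}{i\eta-t+n^{-2}}&\text{if }k_t<n_i,\\[2ex] r\ell_*&\text{otherwise,}\end{cases}
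\]
and put $f_T=f_{T-}$. Until the quota $n_i$ is reached, $f$ is the intensity of $n_i$ independent uniform points on an interval of length $\eta+n^{-2}$.

On every configuration, whatever its size, we have
\[
r\ell_*\le f\le n^3,\qquad\operatorname{Var}_{[0,T]}(\log f)=O(\log n),\qquad\int_0^Tf_t\,dt=O(n\log n).
\]
Let $\ell$ track $f/r$ with constant tolerance $n^{-1/2}$. By \eqref{eq:track}, this schedule is bounded by $n^3$, has $O(\sqrt n\log n)$ jumps, and satisfies
\begin{equation}
\label{eq:round}
L_T(r\ell)\,\Gamma_T\le e^{o(n)+N_T/\sqrt n}\,L_T(f).
\end{equation}

\emph{Step 2: Comparison of the likelihoods.} Let $\omega$ be any configuration, with cell counts $n'_1,\dots,n'_M$. Put $D_\pm=\sum_i(n'_i-n_i)^\pm$ and $D=D_++D_-$, so that $|\omega|=n+D_+-D_-$. If $n'_i<n_i$, cell $i$ contributes to $L_T(f)$ the factor
\[
\frac{n_i!}{(n_i-n'_i)!}\,\frac{n^{-2(n_i-n'_i)}}{(\eta+n^{-2})^{n_i}}.
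\]
If $n'_i\ge n_i$, it contributes at most $n_i!\,\eta^{-n_i}(r\ell_*)^{n'_i-n_i}$. Hence
\begin{equation}
\label{eq:bridge}
L_T(f)(\omega)\le|A_{\bn}|^{-1}\,n^{-2D_-}(r\ell_*)^{D_+}.
\end{equation}
On the other hand, $|\omega|!\ge n!\,n^{D_+-D_-}$. We compare each point of $A_{\bn}$ with $\omega$ by \eqref{eq:coarse} and average over $A_{\bn}$. This gives
\begin{equation}
\label{eq:plower}
p(\omega)\ge|A_{\bn}|^{-1}\,\PP(A_{\bn}\mid\xi)\,n^{D_+-D_-}e^{-\eps n-C_\eps(1+D)}.
\end{equation}
Combining \eqref{eq:likely}--\eqref{eq:plower} with $|N_T-n|\le D$, we get
\[
r^{-N_T}L_T(r\ell)\,\Gamma_T\le e^{\eps n+o(n)}\Big(\frac Cn\Big)^D\frac{p}{r^n\,\PP(N_T=n\mid\xi)},
\]
where $C$ and the $o(n)$ term do not depend on $\omega$ or $\xi$. For large $n$, the factor $(C/n)^D$ is at most one.

\emph{Step 3: Conclusion.} By Lemma \ref{lem:switch}(ii) and the bounds on $S_\ell$,
\begin{align*}
n^{-3a}|\Pi x|^2&\le\E^1\big[e^Tr^{-N_T}L_T(r\ell)\,\Gamma_T\,|\Pi X_T|^2\,\big|\,\xi\big]\\
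&\le\frac{e^{\eps n+o(n)}}{r^n\,\PP(N_T=n\mid\xi)}\,\E[|\Pi X_T|^2\mid\xi].
\end{align*}
This proves \eqref{eq:goal}.

By Lemma \ref{lem:lik}, $\PP(N_T=n_0\mid\xi)$ is bounded away from zero. So \eqref{eq:goal} extends to $n<n_0$ at the price of a constant factor. Multiply it by $e^{-\eps n}$, sum over $n$ and take expectations. This gives the theorem with $re^{-3\eps}$ in place of $r$, which suffices because $r\in(1,\rho)$ and $\eps>0$ are arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The comparison with a Yule process shows that $T^*>0$.

If $T<T^*$, then $\rho<R(T)$ by Lemma \ref{lem:radius}, and Theorem \ref{thm:upper} provides an admissible control of finite cost. The triples $(X,\pi,X_T)$ of finite cost thus form a nonempty affine subspace of the Hilbert space whose squared norm is \eqref{eq:cost}. This subspace is closed. Indeed, convergence of controls in $L^2(dt\otimes\PP)$ implies convergence in $L^2(dt\otimes\PP^1)$. By linearity and \eqref{eq:poisson}, the states then converge under the equivalent measure $\PP^1$ to the state of the limiting control. Hence there is a unique triple of least norm.

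If $T>T^*$, then $1<R(T)<\rho$ by Lemma \ref{lem:radius}. Apply Theorem \ref{thm:lower} with $r\in(R(T),\rho)$, and take $\K=\ker\Pi$.
\end{proof}

\section{Marks that drive both the state and the intensity}
\label{sec:marks}

In \cite{ED}, the jump term has the form $\gamma\,dU_t$. With constant marks, this is covered by Theorem \ref{thm:main}. With random marks, a large shock to the state also causes a large rise in the intensity, and the critical horizon changes. In this section, we replace the independence in Assumption \ref{ass:system} by the following.

\begin{assumption}
\label{ass:marks}
The intensity satisfies $d\lambda_t=\alpha(\lambda_0-\lambda_t)dt+\beta dU_t$, with $\alpha\ge0$ and $\lambda_0,\beta>0$. The marks $Y_i$ are i.i.d.\ with law $\nu$ on $[y_0,y_1]\subset(0,\infty)$, and $Z_i=Y_i$. The coefficients satisfy Assumption \ref{ass:system}.1 with $m=\nu$. The processes $B$ and $U$ are independent, and they generate the filtration.
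\end{assumption}

Under $\PP^\ell$, the marks are now i.i.d.\ and independent of the Poisson process $N$. We still have $d\PP/d\PP^1=e^TL_T(\lambda)$, and \eqref{eq:linear} and \eqref{eq:poisson} remain valid.

For $\theta\ge0$, let $\J_\theta$, $\rho_\theta$ and $\Pi_\theta$ belong to the system in which $x+\gamma(x,v,y)$ is replaced by $e^{\theta y/2}(x+\gamma(x,v,y))$. If $\theta\le\theta'$, then $\J_\theta\le\J_{\theta'}\le e^{(\theta'-\theta)y_1}\J_\theta$ on positive semidefinite matrices. Hence
\begin{equation}
\label{eq:lip}
\rho_\theta\le\rho_{\theta'}\le e^{(\theta'-\theta)y_1}\rho_\theta.
\end{equation}
So $H(\theta)=\beta(\rho_\theta-1)-\alpha\theta$ is locally Lipschitz, and $H(0)\ge0$. Define
\[
T^\sharp=\int_0^\infty\frac{d\theta}{H(\theta)}\quad\text{if }H>0\text{ on }[0,\infty),\qquad T^\sharp=\infty\quad\text{otherwise.}
\]
This is the explosion time of the equation $\dot\vartheta=H(\vartheta)$, $\vartheta(0)=0$. If $T^\sharp<\infty$, then $\rho_\theta\ge\rho_0>1$, so that $\Pi_\theta$ is defined for all $\theta\ge0$.

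\begin{theorem}(The critical horizon with common marks)
\label{thm:marks}
Let Assumption \ref{ass:marks} hold.
\begin{itemize}
\item[(i)] If $T<T^\sharp$, then for every $x$ the problem has a finite value and a unique optimal control.
\item[(ii)] Let $T>T^\sharp$, and suppose that $\Pi_\theta=\Pi$ does not depend on $\theta\ge0$, which is automatic if $d=1$. Then $\E|X_T|^2=\infty$ for every admissible control, provided that $\Pi x\ne0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For small $\eps>0$, the solution of $\dot\vartheta=H(\vartheta)+\eps$, $\vartheta(0)=\eps$, exists on $[0,T]$ and is at least $\eps e^{-\alpha T}$. Put $\theta(t)=\vartheta(T-t)$. Given $\delta>0$, take a right-continuous step function $\bar\theta$ with $\theta\le\bar\theta\le\theta+\delta$. Choose the constants in Lemma \ref{lem:matrices}(i) to work for all of its finitely many values.

Let $\ell$ track $e^\delta(\lambda+\ell_*)$ with tolerance $\delta$, so that $\lambda\le\ell\le e^{2\delta}(\lambda+\ell_*)$. Let $P_t$ and $K_t$ be the matrices belonging to $\bar\theta(t)$ and $\ell_t$, and use the control $\pi_t=K_{t-}X_{t-}$. Between switches, the $\PP$-drift of $V_t=e^{\theta(t)\lambda_t/\beta}P_t(X_t)$ is
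\[
e^{\theta\lambda/\beta}\Big(\D P_t+\lambda\J_\theta P_t-\Big(\rho_\theta\lambda+\frac{\eps\lambda-\alpha\lambda_0\theta}{\beta}\Big)P_t\Big)(X_t,\pi_t).
\]
Since $\lambda\J_\theta P_t\le\ell\J_{\bar\theta}P_t$, this is at most
\[
\big(\rho_{\bar\theta}\ell+\ell^{1-\kappa}-\rho_\theta\lambda-\eps\lambda/\beta+C\big)V_t.
\]
By \eqref{eq:lip}, it is at most $CV_t$ if $\delta$ is small. As in Lemma \ref{lem:switch}, $e^{-Ct}V_t/\Gamma_t$ is then a supermartingale, where the product $\Gamma$ now also runs over the jump times of $\bar\theta$.

The process $\log\lambda$ decreases at rate at most $\alpha$, so its variation on $[0,t]$ is at most $2\alpha T+\log(\lambda_t/\lambda_0)$. By \eqref{eq:linear} and \eqref{eq:track}, $\log(\ell_t^{3a}\Gamma_t)\le C\log^2(2+N_t)$, whereas $\theta(t)\lambda_t/\beta\ge cN_t$. Therefore $|X_t|^2+|K_tX_t|^2\le CV_t/\Gamma_t$, and the cost is finite. Existence and uniqueness of the optimum follow as in Theorem \ref{thm:main}.

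(ii) Put $W(t,\theta)=\E[e^{\theta\lambda_t/\beta}|\Pi X_t|^2]$, and suppose that $W(T,0)<\infty$. Fix $\Theta,\eps>0$. We claim that for all small $\tau>0$, all $\theta\in[0,\Theta]$ and all $t\in[\tau,T]$,
\begin{equation}
\label{eq:euler}
W(t,\theta)<\infty\quad\Longrightarrow\quad W\big(t-\tau,\theta+\tau(H(\theta)-\eps)\big)<\infty.
\end{equation}
Write $\Lambda=\lambda_{t-\tau}$, $k=N_t-N_{t-\tau}$ and $u=U_t-U_{t-\tau}\le y_1k$. On $[t-\tau,t]$, the intensity lies between $e^{-\alpha\tau}\Lambda$ and $\Lambda+\beta u$. Also, $\lambda_t\ge(1-\alpha\tau)(\Lambda+\beta u)$. With $C_1=\alpha+\beta y_1+\alpha\Theta y_1$ and $\ell=\Lambda e^{-C_1\tau}$, it follows that
\[
e^{\theta\lambda_t/\beta}\frac{L_t(\lambda)}{L_{t-\tau}(\lambda)}\ge e^{(\theta(1-\alpha\tau)/\beta-\tau)\Lambda}\,\ell^ke^{\theta u}.
\]
Let $1<r<\rho_\theta$. The proof of Lemma \ref{lem:switch}(ii) applies on $[t-\tau,t]$ to the constant schedule $\ell$, with the extra weight $e^{\theta U}$ and the matrices belonging to $\theta$. On $\{\ell\ge\ell_*\}$, it gives
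\[
\E^1\big[e^\tau\ell^ke^{\theta u}|\Pi X_t|^2\,\big|\,\F_{t-\tau}\big]\ge e^{r\ell\tau}\ell^{-a}|\Pi X_{t-\tau}|^2.
\]
Take $r$ close to $\rho_\theta$, and take $\tau$ small, depending only on $\Theta$ and $\eps$. Then, on the same event,
\[
\E\big[e^{\theta\lambda_t/\beta}|\Pi X_t|^2\,\big|\,\F_{t-\tau}\big]\ge\Lambda^{-a}e^{(\theta+\tau(H(\theta)-\eps/2))\Lambda/\beta}|\Pi X_{t-\tau}|^2.
\]
The factor $\Lambda^{-a}$ is absorbed by the remaining $\eps/2$. On $\{\ell<\ell_*\}$, both $\Lambda$ and $N_{t-\tau}$ are bounded, and so is $L_{t-\tau}(\lambda)$. By \eqref{eq:poisson}, this event makes a finite contribution. This proves \eqref{eq:euler}.

Put $t_0=(T-T^\sharp)/2$. Iterating \eqref{eq:euler} from $(T,0)$ runs the Euler scheme for $\dot\vartheta=H(\vartheta)-\eps$. For small $\eps$ and $\tau$, the scheme passes $\Theta$ within time $T^\sharp+t_0$. So for every $\Theta$ there is a $t\in[t_0,T]$ with $W(t,\Theta)<\infty$.

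Now fix $r\in(1,\rho_0)$, and choose $\chi$ with $r(1-e^{-\chi t_0})>1$. Let $\mathbb Q$ be the law under which $N$ is a Yule process with parameter $\chi$, independent of $B$ and the marks. On $\F_t$, we have $d\mathbb Q/d\PP^1\le e^t\chi^{N_t}N_t!$. By \eqref{eq:linear}, there is a $\Theta$ such that $d\mathbb Q/d\PP\le Ce^{\Theta\lambda_t/\beta}$ on $\F_t$ for all $t\le T$. Hence $\E^{\mathbb Q}|\Pi X_t|^2<\infty$ for some $t\in[t_0,T]$.

However, a Yule process satisfies Assumption \ref{ass:driver}, the control satisfies \eqref{eq:poisson}, and $\E^{\mathbb Q}[r^{N_t}]=\infty$. This contradicts Theorem \ref{thm:lower}.
\end{proof}

When $\Pi_\theta$ varies with $\theta$, we obtain only the lower bound $T^\sharp$ on the critical horizon. In the scalar setting of \cite{ED}, the answer is explicit.

\begin{example}(The scalar equation)
Under Assumption \ref{ass:marks}, let $x\ne0$ and
\[
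dX_t=(b_1X_t+b_2\pi_t)dt+(\sigma_1X_t+\sigma_2\pi_t)dB_t+(\gamma_1X_{t-}+\gamma_2\pi_t)dU_t.
\]
In Definition \ref{def:rho}, we may take $P=1$ and $x=1$ and minimize over $v$. If $\gamma_2\ne0$, or if $\gamma_2=\sigma_2=0$ and $b_2\ne0$, then $\rho_0=1$, and the value is finite on every horizon. In all other cases, the critical horizon is $T^\sharp$, computed with
\[
\rho_\theta=1\vee\int(1+\gamma_1y)^2e^{\theta y}\,\nu(dy).
\]
So if $\gamma_2=0$ and $b_2\ne0$, an arbitrarily small $\sigma_2\ne0$ can turn an infinite critical horizon into a finite one.
\end{example}

\section{Application: Linear Hawkes processes}
\label{sec:app}

We return to Assumption \ref{ass:system}. For a subcritical linear Hawkes process, finiteness of the value on all horizons depends on the kernel only through its mass.

\begin{corollary}(Finite cost on every horizon)
\label{cor:hawkes}
Let $\lambda_t=\lambda_0+\sum_{i\le N_t}h(t-T_i)$, where $\lambda_0>0$ and $h$ is continuous and strictly positive, with $\|h\|=\int_0^\infty h(t)\,dt<1$. The value is finite for all $T$ and all $x$ if and only if
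\[
\rho\le\frac{e^{\|h\|-1}}{\|h\|}.
\]
\end{corollary}

The constant on the right is familiar from the large deviations of Hawkes processes, see Bordenave and Torrisi \cite{BT}.

\begin{proof}
By the cluster representation of Hawkes and Oakes \cite{HO}, we have $\E[\rho^{N_T}]=\exp(\lambda_0\int_0^T(f(t)-1)dt)$. Here $f$ is the minimal $[1,\infty]$-valued solution of
\[
f(t)=\rho\exp\Big(\int_0^th(t-u)(f(u)-1)\,du\Big),
\]
and it is nondecreasing. By Theorem \ref{thm:main}, we must decide when $f$ is finite everywhere. The stated inequality holds exactly when the equation $z=\rho e^{\|h\|(z-1)}$ has a root $z\ge1$. If there is such a root, the Picard iterates started from $1$ stay below it, and so does $f$.

Suppose that there is no root and that $f$ is finite. Then $f(t)\to\infty$, since a finite limit would be a root. Let $c=\min_{[0,1]}h$ and $g(t)=\int_{t_0}^t(f(u)-1)du$. On $[t_0,t_0+1]$ we have $g'\ge(f(t_0)\vee e^{cg})-1$. Hence
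\[
1\le\int_0^\infty\frac{dz}{(f(t_0)\vee e^{cz})-1}.
\]
The right side tends to zero as $t_0\to\infty$, which is a contradiction.
\end{proof}

\begin{example}(Bounded gains do not suffice)
\label{ex:gain}
Let $dX_t=\pi_t\,dt+X_{t-}dN_t$ with $x\ne0$. All the cones $\CC(\ell,s)$ are trivial, so $\rho=1$, and the feedback of Theorem \ref{thm:upper} has finite cost on every horizon. In contrast, a control with $|\pi_t|\le K|X_{t-}|$ for a constant $K$ gives $|X_T|\ge e^{-KT}2^{N_T}|x|$. Its cost is infinite as soon as $\E[4^{N_T}]=\infty$.
\end{example}

\begin{example}(Controllability does not suffice)
\label{ex:triple}
Between events, let the state follow the controllable system $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=\pi$. At an event, let it jump from $(x_1,x_2,x_3)$ to $(2x_1,x_3,x_2)$. Each jump multiplies $x_1^2$ by $4$. We show that $\rho=2$.

Put $(y,z,w)=(x_1,x_2/\ell,x_3/\ell)$ and $P(x)=y^2+yz+z^2/2$. A direct calculation gives
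\begin{equation}
\label{eq:triple}
\D P+\ell\J P=2\ell P+\frac\ell2(2y+w)^2+(y+z)w.
\end{equation}
For $r<2$, the form $(2-r)P+(2y+w)^2/2$ is positive definite in $(y,z,w)$. So $P\in\CC(\ell,r\ell)$ for large $\ell$, and $\rho\ge2$.

Conversely, let $S\in\CC(\ell,s)$ be nonzero. The inequality defining the cone is affine in $v$, so $S$ does not involve $x_3$. Scale $S$ so that $S\preceq P$, with equality of the forms at some $(y,z)\ne0$. At this point, with $w=-2y$, we have $\D(P-S)=0$ and $\J(P-S)\ge0$. Then \eqref{eq:triple} gives
\[
sP\le2\ell P-2y(y+z)\le(2\ell+C)P.
\]
Hence $\rho=2$.

For the drivers in Corollary \ref{cor:hawkes}, the value is therefore finite for all horizons and initial states exactly when $2\|h\|\le e^{\|h\|-1}$, that is, when $\|h\|$ is at most about $0.232$. For any larger subcritical mass, $T^*$ is finite. Beyond that horizon, no admissible control keeps the second moment finite from an initial state outside $\K$.
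\end{example}

\begin{thebibliography}{99}

\bibitem{AZ} M. Ait Rami and X. Y. Zhou. Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls. \emph{IEEE Trans. Automat. Control}, 45:1131--1143, 2000.

\bibitem{AKG} M. Athans, R. Ku and S. B. Gershwin. The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty. \emph{IEEE Trans. Automat. Control}, 22:491--495, 1977.

\bibitem{BC} A. Bensoussan and B. Chevalier-Roignant. Stochastic control for diffusions with self-exciting jumps: An overview. \emph{Math. Control Relat. Fields}, 14, 2024.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BT} C. Bordenave and G. L. Torrisi. Large deviations of Poisson cluster processes. \emph{Stoch. Models}, 23:593--625, 2007.

\bibitem{Bremaud} P. Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

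\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{ED} H. Eyjolfsson and K. R. Dahl. Stochastic control with self-exciting processes. arXiv:2605.12035, 2026.

\bibitem{ET} H. Eyjolfsson and D. Tj\o stheim. Self-exciting jump processes with applications to energy markets. \emph{Ann. Inst. Statist. Math.}, 70:373--393, 2018.

\bibitem{Hawkes} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58:83--90, 1971.

\bibitem{HO} A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.}, 11:493--503, 1974.

\bibitem{KT} M. Khabou and M. Talbi. Markov approximation for controlled Hawkes jump-diffusions with general kernels. arXiv:2507.11294, 2025.

\bibitem{LW} J. Li and C. Wang. Optimal stopping of controlled Hawkes jump-diffusions with an application to optimal exit. arXiv:2612.39295, 2026.

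\bibitem{LWX} J. Li, C. Wang and F. Xi. Dynamic programming and near-optimal feedback control for Hawkes jump-diffusions. arXiv:2612.34616, 2026.

\bibitem{MF} N. Merhav and M. Feder. Universal prediction. \emph{IEEE Trans. Inform. Theory}, 44:2124--2147, 1998.

\bibitem{MMG} A. S. Morse, D. Q. Mayne and G. C. Goodwin. Applications of hysteresis switching in parameter adaptive control. \emph{IEEE Trans. Automat. Control}, 37:1343--1354, 1992.

\bibitem{RS} G. Ranade and A. Sahai. Control capacity. arXiv:1701.04187, 2017.

\bibitem{ZDM} F. Zhang, Y. Dong and Q. Meng. Backward stochastic Riccati equation with jumps associated with stochastic linear quadratic optimal control with jumps and random coefficients. \emph{SIAM J. Control Optim.}, 58:393--424, 2020.

\end{thebibliography}

\end{document}
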